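# Exploitability Descent Is Nearly Optimal for Stable Quadratic Pseudo-Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A pseudo-game with jointly convex constraints is *stable* if its variational equilibrium is unique and moves Lipschitz-continuously when linear terms from a given ball are added to the payoffs. Stable pseudo-games need not be monotone, but they have a condition number $\kappa$. Linear systems and monotone games with this condition number can be solved in $O(\kappa\log(1/\varepsilon))$ first-order steps. We show that, for stable pseudo-games with quadratic payoffs, the correct exponent of $\kappa$ is two. Our main result is a lower bound. In high dimension, every randomized algorithm that learns the constraints through Euclidean projections needs $\Omega(\kappa^2\log(1/\varepsilon)/\log^3\kappa)$ of them to reduce regularized exploitability from $1$ to $\varepsilon\le1/\kappa$. This holds for two players and a ball of any finite radius $R\ge5$, even if the payoffs are known and each query also reveals the local shape of the constraints. It therefore applies to accelerated methods and to Newton-type methods built on projections. Conversely, gradient descent on regularized exploitability needs only $O(\kappa^2\log(1/\varepsilon))$ projections in every dimension, provided $R$ is at least a constant multiple of $\kappa$. By continuation, a polynomial bound extends to stable pseudo-games whose payoffs have Lipschitz Hessians.

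## 1 Introduction

In a **pseudo-game** [1], the actions available to each player depend on what the others choose. When this dependence comes from a common convex constraint, the usual computational target is a **variational equilibrium (VE)**, a refinement of **generalized Nash equilibrium (GNE)** [2]. Finding one is PPAD-hard already for bimatrix games [3], so efficient algorithms need additional assumptions.

Goktas and Greenwald [4] approach this problem by minimizing **exploitability**, the total amount that the players could gain by deviating. They prove that descent on a regularized version of exploitability is an optimization method with a rate: it finds stationary points, and it converges linearly to a VE if this function satisfies a Polyak-Łojasiewicz (PL) inequality. The PL inequality is an assumption about the merit function, and it is not evident which games satisfy it. Nor is it evident that plain descent is a good method when they do. Exploitability behaves like a squared residual, and for linear systems, gradient descent on the squared residual is quadratically slower than conjugate gradients.

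We study both questions under the standard notion of well-posedness for equilibrium problems, a quantitative form of Robinson's strong regularity [5]. A pseudo-game is **stable** if adding linear terms to the payoffs moves its VE by at most $\kappa$ times their size. This class contains the strongly monotone pseudo-games. It also contains many non-monotone ones, such as all quadratic games on a box whose Jacobian is a P-matrix [6].

Two special cases suggest that the cost should be linear in $\kappa$. Without constraints, a quadratic game is a linear system, which conjugate gradients solve in $O(\kappa\log(1/\varepsilon))$ steps. With monotonicity, the same bound follows by restarting a method whose residual decays as $1/T$ [7].

*We show that once constraints and non-monotonicity are both present, the cost is quadratic in $\kappa$, and exploitability descent attains it up to logarithmic factors.* With payoffs scaled as in Section 2, our results are as follows.

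- **Upper bound (Theorem 1).** Suppose the payoffs are quadratic and stability holds for perturbations up to a radius of order $\kappa$. Then exploitability descent reduces regularized exploitability from $1$ to $\varepsilon$ with $O(\kappa^2\log(1/\varepsilon))$ projections, for any convex constraint set. Corollary 1 gives a weaker polynomial bound for payoffs with Lipschitz Hessians.
- **Lower bound (Theorem 2).** In high dimension and for $\varepsilon\le1/\kappa$, every randomized algorithm needs $\Omega(\kappa^2\log(1/\varepsilon)/\log^3\kappa)$ projections. The algorithm may know the payoffs, do unlimited computation, and inspect the constraint set near each projected point.

The lower bound is the main contribution. The usual hard instance is a chain of $N$ variables that must be discovered one at a time. Such a chain has condition number of order $N$, so it only gives a bound linear in $\kappa$. We add nested feedback loops that lower the condition number to $\tilde O(\sqrt N)$. In a linear system these loops would be shortcuts through the chain. We hide them in the boundary of a convex set, where each becomes visible only after the algorithm has traversed it.

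**Related Work.** Exploitability goes back to Nikaidô and Isoda [8]. Its regularized forms are due to Fukushima [9] and von Heusinger and Kanzow [10]. For linear complementarity problems, Cottle, Pang and Venkateswaran [11] showed that spurious stationary points of the natural merit function are governed by the transposed matrix. Observation 1 is an analogue for general convex sets. Over polyhedra, stability has a determinantal characterization [12], which is invariant under transposition. Related criteria hold for polyhedral and cone-reducible sets [13, 14]. Lemma 2 needs no such structure.

The closest algorithmic works are by Li, Meng and Yang [15] and Zhao, Zhu and Zhang [16]. They study Łojasiewicz inequalities, error bounds and descent for gap functions of non-monotone variational inequalities, and [16] also uses continuation. Polynomial-time algorithms are known under the Minty condition [17] and for affine problems on a Euclidean ball, while affine problems on other $\ell_p$ balls are PPAD-complete [18].

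To our knowledge, the best previous lower bound for stable problems was linear in $\kappa$, inherited from linear systems [19]. Yue, Fang and Lin [20] rule out acceleration for PL functions. Their result does not imply ours, because stability constrains a whole family of perturbed problems, and our algorithm sees much more than a merit function. We borrow random rotations and flat regions from [21, 22], imitation games from [23], and the use of negative feedback to suppress noise in a chain of amplifiers from Black [24].

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $B(r)$ for the ball of radius $r$ about the origin. The operations $|\cdot|$ and $(\cdot)_+$ act coordinatewise. For a closed convex set $X$, $\Pi_X$ is the projection and $N_X(a)$ is the normal cone at $a$. We call $(a,\nu)$ a **normal pair** if $a\in X$ and $\nu\in N_X(a)$.

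A **pseudo-game with jointly convex constraints** consists of a nonempty compact convex set $X\subset\mathbb R^d$ of profiles $a=(a_1,\dots,a_n)$, and differentiable utilities $u_i$ that are concave in $a_i$. Let $F(a)=-(\nabla_{a_i}u_i(a))_{i=1}^n$. The **residual** of a normal pair is $\|F(a)+\nu\|$. A **VE** is a profile with $-F(a)\in N_X(a)$. A VE always exists and is a GNE [2]. If $X$ is a product of action sets, both notions reduce to Nash equilibrium.

The **cumulative regret** and the **regularized exploitability** are

$$\psi(a,b)=\sum_i\big[u_i(b_i,a_{-i})-u_i(a)\big],\qquad \varphi(a)=\max_{b\in X}\Big\{\psi(a,b)-\tfrac12\|a-b\|^2\Big\}.$$

Except in Corollary 1, we make the following assumption.

**Assumption 1.** The utilities are quadratic, so that $F(a)=Ja+c$, and they are scaled so that $\|J\|\le1$.

For a symmetric matrix $S$ with $I\preceq S\preceq2I$, define

$$\varphi_S(a)=\max_{b\in X}\Big\{\langle F(a),a-b\rangle-\tfrac12\langle a-b,S(a-b)\rangle\Big\}.\tag{1}$$

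Let $Q\succeq0$ be the block diagonal of $J$, with one block per player. Then $\varphi=\varphi_{I+Q}$. On $X$ we have $\varphi\le\varphi_I\le2\varphi$, where the second inequality follows by halving the deviation $a-b$.

**Stability.** To **tilt** a pseudo-game by $q\in\mathbb R^d$ is to add $\langle q_i,a_i\rangle$ to each $u_i$, which replaces $F$ by $F-q$. For $\kappa\ge1$, a pseudo-game is **$(\kappa,R)$-stable** if every tilt $q\in B(R)$ has a unique VE, and this VE is a $\kappa$-Lipschitz function of $q$.

In any normal pair $(a,\nu)$, the profile $a$ is a VE for the tilt $F(a)+\nu$. Stability therefore implies

$$\|a-a'\|\le\kappa\,\|F(a)-F(a')+\nu-\nu'\|\tag{2}$$

for all normal pairs with residuals at most $R$. We call $F$ **$(\kappa,R)$-regular at $a^0$** if (2) holds for those among these pairs whose profiles lie within distance $R$ of $a^0$.

**Oracle.** A query is a point of $\mathbb R^d$. The answer is its projection onto $X$, together with the germ of $X$ there, that is, the shape of $X$ in an arbitrarily small neighborhood. The germ determines every generalized derivative of $\Pi_X$ at the query. Our algorithm does not use it, but the lower bound allows it.

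## 3 From Stability To Exploitability Descent

Let $b(a)$ be the maximizer in (1), and put $h=a-b(a)$ and $\nu_b=Sh-F(a)$. The results on $\varphi_S$ in this section hold for every affine $F$ with $\|J\|\le1$. Proofs that are not given in the text are in Appendix A.

**Observation 1.** *The function $\varphi_S$ has a $13$-Lipschitz gradient, and $(b(a),\nu_b)$ is a normal pair with residual at most $3\|h\|$. For any normal pair $(a,\nu)$, the vector $g=\nabla\varphi_S(a)+\nu$ satisfies*

$$g=J^{\top}h+\nu-\nu_b,\tag{3}$$

$$\tfrac12\|h\|^2\le\varphi_S(a)\le\min\Big\{\tfrac12\|F(a)+\nu\|^2,\ 2\|h\|^2+\|g\|\|h\|\Big\}.\tag{4}$$

*Proof.* The optimality condition in (1) is $\nu_b\in N_X(b(a))$, and $F(b(a))+\nu_b=(S-J)h$. Monotonicity of $N_X$ shows that $b(\cdot)$ is $3$-Lipschitz. By Danskin's theorem, $\nabla\varphi_S=F+(J^\top-S)h$. This is $13$-Lipschitz and gives (3).

Next, $\varphi_S(a)=\frac12\langle h,Sh\rangle-\langle\nu_b,h\rangle$, and $\langle\nu_b,h\rangle\le0\le\langle\nu,h\rangle$. This gives the lower bound in (4). It also gives $\varphi_S(a)\le\|h\|^2+\langle g-J^\top h,h\rangle$, and hence the second upper bound. The first follows from $\varphi_S(a)\le\langle F(a)+\nu,h\rangle-\frac12\|h\|^2$. ∎

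> **Algorithm 1: Exploitability Descent**
>
> **Inputs:** $F,\ X,\ S,\ T,\ a^0\in X$
>
> For $t=0,\dots,T-1$:
> 1. $b^t=b(a^t)$
> 2. $a^{t+1}=\Pi_X\big[a^t-\frac1{13}\big(F(a^t)+(J^\top-S)(a^t-b^t)\big)\big]$
>
> **Output:** $a^T$

With $S=I+Q$, this is the augmented descent ascent method of [4] with an exact inner loop. With $S=I$, we have $b^t=\Pi_X[a^t-F(a^t)]$, so an iteration costs two projections.

The first lemma is a standard Łojasiewicz argument (see [25]). It says that descent succeeds if $g$ controls $h$.

**Lemma 1 (Descent).** *Let $K\ge1$ and $r\ge\sqrt{\varphi_S(a^0)}$. Suppose that $\|h\|\le K\|g\|$ at every normal pair $(a,\nu)$ with $\|a-a^0\|\le15Kr$, $\varphi_S(a)\le r^2$ and $\|g\|\le11r$. Then for all $t$,*

$$\varphi_S(a^t)\le\Big(1-\frac1{313K^2}\Big)^t\varphi_S(a^0),\qquad\sum_{j\ge t}\|a^{j+1}-a^j\|\le14K\sqrt{\varphi_S(a^t)}.$$

By (3), the hypothesis of Lemma 1 is inequality (2) with $J^\top$ in place of $J$. We therefore need stability to survive transposition.

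**Lemma 2 (Transposition).** *Let $F$ be $(\kappa,R)$-regular at $a^0$, and let $0<s\le R/(100\kappa)$. Let $(a,\nu)$ and $(a',\nu')$ be normal pairs with $\|a-a^0\|\le R/2$, and put $e=J^\top(a'-a)+\nu'-\nu$. If $\|F(a)+\nu\|$, $\|a-a'\|$ and $\|e\|$ are all at most $s$, then $\|a-a'\|\le10\kappa\|e\|$.*

The proof runs Algorithm 1 on the transposed problem, where Lemma 1 applies because transposing twice restores $J$. The limit depends continuously on the starting point. A generic tilt has only countably many solutions, so the runs from $a$ and from $a'$ must end at the same one.

**Theorem 1 (Convergence in Stable Pseudo-Games).** *Suppose that Assumption 1 holds and the pseudo-game is $(\kappa,R)$-stable, or only that $F$ is $(\kappa,R)$-regular at $a^0$. If $R\ge1100\kappa\sqrt{\varphi_S(a^0)}$, then the iterates of Algorithm 1 stay within $140\kappa\sqrt{\varphi_S(a^0)}$ of $a^0$, and*

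$$\varphi_S(a^t)\le\Big(1-\frac1{31300\kappa^2}\Big)^t\varphi_S(a^0).$$

Because the hypothesis is local, the theorem can be applied to successive linearizations.

**Corollary 1 (Smooth Utilities).** *Consider a $(\kappa,R)$-stable pseudo-game in which $\|\nabla F\|\le1$ and $\nabla F$ is $\rho$-Lipschitz on $X$. From a normal pair with residual $r_0\le R/2$, one can find a normal pair with residual at most $\varepsilon\le r_0$ using*

$$O\Big(\kappa^2\Big(1+\frac{\kappa r_0}{R}+\rho\kappa^2r_0+\log\frac{r_0}{\varepsilon}\Big)\Big)$$

*projections, evaluations of $F$, and products with $\nabla F$ or its transpose.*

## 4 Pseudo-Games That Resist Acceleration

We now show that the factor $\kappa^2$ in Theorem 1 cannot be improved by more than logarithms.

**Theorem 2 (Lower Bound).** *There are absolute constants $c_0,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $5\le R<\infty$ and $0<\varepsilon\le1/\kappa$. There exist two utilities satisfying Assumption 1, and a distribution over compact convex sets $X\ni0$ of dimension $\mathrm{poly}(\kappa,R,1/\varepsilon)$, such that:*

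1. *Every resulting pseudo-game is $(\kappa,R)$-stable and has $\varphi(0)\le1$.*
2. *Any randomized algorithm that knows the utilities and makes at most $c_0\kappa^2\log(1/\varepsilon)/\log^3\kappa$ oracle queries outputs an $a\in X$ with $\varphi(a)\le\varepsilon$ with probability at most $1/3$.*

*Each $X$ is a product of two action sets, so its VE, GNE and Nash equilibria coincide.*

**A chain with nested feedback.** In a plain chain of $N$ relays, a unit perturbation spread over all the nodes can add up to a signal of size $\sqrt N$. That signal is then carried by order $N$ nodes, which gives a displacement of order $N$. Feedback will remove the first of these two factors of $\sqrt N$.

Let $\gamma=\sqrt2$. Each node $j$ has a state $\omega_j$, an outgoing signal $z_j$ and a perturbation $q_j$. A **block of height $0$** has no nodes, and its output equals its input. A **block of height $\ell\ge1$** consists, in order, of an opening node $o$, two blocks of height $\ell-1$, and a closing node $o'$. The first sub-block has input $z_o$, and its output is the input of the second. The two new states satisfy

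$$\omega_o=\gamma\cdot(\text{input})-(\gamma-1)z_{o'}+q_o,\qquad\omega_{o'}=(\text{output of the second sub-block})+q_{o'}.$$

The output of the block is $z_{o'}$. A block of height $\ell$ has $N_\ell=2^{\ell+1}-2$ nodes.

Fix integers $k\ge1$ and $H\ge2$, and place $H$ blocks of height $k$ in series. The first has input $1$, and each later one receives half of the previous output. Numbering the $N=HN_k$ nodes in order, we obtain a system

$$\omega+Wz=\gamma e_1+q.$$

Each node feeds the next one, and each closing node also feeds its opening node. Hence $\|W\|\le2\gamma-1\le2$, and column $j$ of $W$ is supported on indices at most $j+1$. When $z=\omega$ and $q=0$, the system is solved by the vector $\bar\omega$ that equals $2^{1-i}$ throughout the $i$th block.

The point of the construction is that it stays well conditioned however its links are weakened.

**Lemma 3 (Robust Conditioning).** *For every diagonal matrix $D$ with entries in $[0,1]$,*

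$$\|(I+WD)^{-1}\|\le\Lambda:=15\,k^{3/2}\,2^{(k+1)/2}.$$

**Hiding the chain in a convex set.** Define the gate

$$\chi(\zeta,\eta)=\int_0^\eta(\zeta-|s|)_+\,ds.$$

It vanishes for $\zeta\le0$, whatever the value of $\eta$. We have $\partial_\eta\chi=(\zeta-|\eta|)_+$, and $\partial_\zeta\chi$ is $\eta$ clipped to $[-\zeta_+,\zeta_+]$. In particular, $\nabla\chi$ is $2$-Lipschitz.

Let $V\in\mathbb R^{m\times N}$ have orthonormal columns $v_1,\dots,v_N$, where $v_1$ is fixed and the others are uniformly random. Set

$$\theta=\frac{2^{-H}}{4\Lambda\sqrt N},\quad R_0=110R,\quad R_1=100\Lambda R_0,\quad R_2=100\Lambda R_1,\quad\delta=10^{-4}R_2^{-2}.$$

For $\xi=(x,y,p)\in(\mathbb R^m)^3$ and $i\le N$, define

$$f_i(x,y)=\sum_{j\le i}\chi\big(\langle v_j,x\rangle-\theta,\ \langle VWe_j,y\rangle\big),\qquad G_i(\xi)=f_i(x,y)+4\|\xi\|^2.$$

The gradient of $f_i$ is $8$-Lipschitz, so $G_i$ is convex with a $16$-Lipschitz gradient. Both $G_i$ and its gradient vanish at $0$, so $G_i\ge0$. Let $Z=B(R_1)\times B(R_1)\times B(R_2)$, and define the compact convex sets

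$$Y_i=\{(\xi,t):\xi\in Z,\ \delta G_i(\xi)\le t\le1\}.$$

The set $Y_i$ depends on no column of $V$ beyond $v_{i+1}$.

Player 1 chooses $a_1=(\xi,t)\in Y_N$. Player 2 chooses $a_2=(\xi',t')\in B(3R_2)$. With $M\xi=(p,x,y)-8\xi$, the utilities are

$$10\,u_1=-\langle\xi,M\xi'\rangle+\gamma\langle v_1,y\rangle-t/\delta,\qquad10\,u_2=-\tfrac12\|a_2-a_1\|^2.$$

They do not depend on the random columns. Since $\|M\|\le9$, they satisfy Assumption 1.

At equilibrium, player 2 copies player 1, and the coordinate $t$ turns the constraint into the penalty $G_N$. The vector $x$ then solves the chain. The vector $y$ is fixed by the tilt and only shifts the thresholds of the gates. The vector $p$ absorbs the force that the gates exert back on $x$.

**Lemma 4 (Stability).** *For every $V$, the game is $(10^5\Lambda,R)$-stable and $\varphi(0)\le1$. If a feasible profile has $\langle v_j,x\rangle\le\theta$ for every node $j$ of the last block, then its regularized exploitability is at least $10^{-15}4^{-H}k^{-3}$.*

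**Lemma 5 (One Direction per Query).** *Let $(\xi^\circ,t^\circ)$ be any point. Let $w$ be the unit vector along the component of $x^\circ$ orthogonal to $v_1,\dots,v_i$, or $0$ if that component vanishes. If $|\langle w,v_j\rangle|<\theta/R_1$ for all $j>i$, then $Y_i$ and $Y_N$ give the same oracle answer at $(\xi^\circ,t^\circ)$.*

An algorithm thus needs about $H2^k$ queries to reach the last block, while the condition number is $O(k^{3/2}2^{k/2})$. This proves Theorem 2; the details are in Appendix A.

Combining Theorem 2 with Theorem 1 for $S=I$, and using $\varphi\le\varphi_I\le2\varphi$, gives the following.

**Corollary 2.** *Let $\kappa\ge\kappa_0$, $1600\kappa\le R<\infty$ and $0<\varepsilon\le1/\kappa$. Consider $(\kappa,R)$-stable pseudo-games of arbitrary dimension that satisfy Assumption 1, each given with a feasible profile at which $\varphi\le1$. The worst-case number of queries needed to reach $\varphi\le\varepsilon$ with probability $2/3$ is*

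$$\Omega\Big(\frac{\kappa^2\log(1/\varepsilon)}{\log^3\kappa}\Big)\qquad\text{and}\qquad O\big(\kappa^2\log(1/\varepsilon)\big).$$

**Remark 1.** In the hard games, one query suffices to compute the regularized best response, $\varphi$ and $\nabla\varphi$. Linear algebra is free, and derivatives of the projection are supplied. Theorem 2 therefore covers both algorithms of [4], their momentum variants, and Newton-type methods applied to projection equations. It does not cover an oracle that solves arbitrary convex programs over $X$.

## 5 Conclusion

Stability is a property of the game that makes exploitability descent converge without monotonicity. For quadratic payoffs in high dimension, no method based on projections improves on the resulting rate by more than a factor of $O(\log^3\kappa)$. The squared condition number, which can be avoided for linear systems and monotone games, is inherent here.

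We do not know whether the logarithmic gap can be closed. Our hard sets are curved and are stable on a ball of arbitrary but finite radius, so the same question for polyhedra, or for stability under all tilts, remains open. We also do not claim that the additional terms in Corollary 1 are optimal.

## References

[1] K. Arrow and G. Debreu. Existence of an equilibrium for a competitive economy. *Econometrica*, 1954.

[2] F. Facchinei and C. Kanzow. Generalized Nash equilibrium problems. *Annals of Operations Research*, 2010.

[3] X. Chen, X. Deng and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 2009.

[4] D. Goktas and A. Greenwald. Exploitability minimization in games and beyond. *NeurIPS*, 2022.

[5] S. Robinson. Strongly regular generalized equations. *Mathematics of Operations Research*, 1980.

[6] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

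[7] Y. Cai, A. Oikonomou and W. Zheng. Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. *ICML*, 2024.

[8] H. Nikaidô and K. Isoda. Note on non-cooperative convex games. *Pacific Journal of Mathematics*, 1955.

[9] M. Fukushima. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. *Mathematical Programming*, 1992.

[10] A. von Heusinger and C. Kanzow. Optimization reformulations of the generalized Nash equilibrium problem using Nikaido-Isoda-type functions. *Computational Optimization and Applications*, 2009.

[11] R. Cottle, J.-S. Pang and V. Venkateswaran. Sufficient matrices and the linear complementarity problem. *Linear Algebra and its Applications*, 1989.

[12] S. Robinson. Normal maps induced by linear transformations. *Mathematics of Operations Research*, 1992.

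[13] A. Dontchev and R. T. Rockafellar. Characterizations of strong regularity for variational inequalities over polyhedral convex sets. *SIAM Journal on Optimization*, 1996.

[14] J. Ma and D. Sun. The Aubin property for generalized equations over $C^2$-cone reducible sets. arXiv:2509.14194.

[15] M. H. Li, K. W. Meng and X. Q. Yang. Kurdyka-Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems. arXiv:2212.02759.

[16] L. Zhao, D. Zhu and S. Zhang. New classes of non-monotone variational inequality problems solvable via proximal gradient on smooth gap functions. arXiv:2510.12105.

[17] I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432.

[18] I. Anagnostides, I. Panageas and J. Yan. On the role of geometry in solving variational inequalities. arXiv:2611.04151.

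[19] A. Nemirovsky. Information-based complexity of linear operator equations. *Journal of Complexity*, 1992.

[20] P. Yue, C. Fang and Z. Lin. On the lower bound of minimizing Polyak-Łojasiewicz functions. *COLT*, 2023.

[21] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[22] Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[23] A. McLennan and R. Tourky. Imitation games and computation. *Games and Economic Behavior*, 2010.

[24] H. Black. Stabilized feedback amplifiers. *Bell System Technical Journal*, 1934.

[25] H. Attouch, J. Bolte and B. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, 2013.

[26] L. Evans and R. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

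## A Omitted Proofs

### Proof of Lemma 1

We argue by induction, assuming that the steps taken so far have total length at most $14Kr$. Write $a=a^t$, $a^+=a^{t+1}$, $\Delta=\|a^+-a\|$ and $\sigma=\varphi_S(a)-\varphi_S(a^+)$. The descent inequality for projected gradient steps gives $\sigma\ge\frac{13}2\Delta^2$. In particular, $\Delta\le0.4r$.

The vector $\nu=13(a-a^+)-\nabla\varphi_S(a)$ lies in $N_X(a^+)$. The corresponding $g=\nabla\varphi_S(a^+)+\nu$ has $\|g\|\le26\Delta\le11r$. The hypothesis therefore applies at $(a^+,\nu)$, and (4) gives

$$\varphi_S(a^+)\le3K^2\|g\|^2\le312K^2\sigma.$$

Hence $\varphi_S(a)\le313K^2\sigma$, which is the claimed contraction. If $\varphi_S(a)=0$, then $\Delta=0$. Otherwise,

$$\Delta\le\sqrt{\tfrac2{13}}\,\frac{\sigma}{\sqrt\sigma}\le\sqrt{\tfrac{626}{13}}\,\frac{K\sigma}{\sqrt{\varphi_S(a)}}\le14K\Big(\sqrt{\varphi_S(a)}-\sqrt{\varphi_S(a^+)}\Big).$$

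Summing closes the induction and proves the length bound. ∎

### Proof of Lemma 2

For $\|w\|\le s$, let $\tilde F(x)=J^\top(x-a)-\nu+w$, and let $\tilde\varphi$ be the function (1) for $\tilde F$ with $S=I$. Since $\tilde F(a)+\nu=w$ and $\tilde F(a')+\nu'=e+w$, inequality (4) gives

$$\tilde\varphi(a)\le\tfrac12\|w\|^2,\qquad\tilde\varphi(a')\le\tfrac12\|e+w\|^2.$$

By smoothness, $\tilde\varphi\le2s^2+\frac{13}8s^2\le4s^2$ on the segment $[a,a']$.

*Descent converges from the whole segment.* We check the hypothesis of Lemma 1 for $\tilde F$, with $K=\kappa$, $r=2s$ and any starting point on the segment. Let $(x,\mu)$ be a normal pair as in that hypothesis, with associated $b$, $h$, $\mu_b$ and $g$. Then $\|x-a\|\le31\kappa s$, $\|h\|\le3s$ and $\|g\|\le22s$. So $x$ and $b$ lie within $R$ of $a^0$. Moreover,

$$F(b)+\mu_b=(F(a)+\nu)+J(b-a)-J^\top(x-a)+h-w$$

has norm at most $70\kappa s$.

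Identity (3) for $\tilde F$ reads

$$g=Jh+\mu-\mu_b=(F(x)+\mu)-(F(b)+\mu_b).$$

Both pairs thus have $F$-residual at most $92\kappa s\le R$, and (2) gives $\|h\|\le\kappa\|g\|$.

By Lemma 1, the iterates converge uniformly in the starting point. Their limit is therefore a continuous function on $[a,a']$. It takes values among the zeros of $\tilde\varphi$, which satisfy $-\tilde F(x)\in N_X(x)$.

*The limit is constant for almost every $w$.* Each such zero equals $\Pi_X(z)$ for $z=x-\tilde F(x)$, and this $z$ solves

$$J^\top(\Pi_Xz-a)-\nu+z-\Pi_Xz=-w.$$

The left side is a Lipschitz map from $\mathbb R^d$ to itself. By the area formula [26], almost every fiber of such a map is countable. For almost every $w$, the limit is then a continuous map from a segment into a countable set, and so it is constant.

For these $w$, the length bound in Lemma 1 gives

$$\|a-a'\|\le14\kappa\,\frac{\|w\|+\|e+w\|}{\sqrt2}.$$

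Letting $w\to0$ through such values proves the lemma. ∎

### Proof of Theorem 1

Let $r=\sqrt{\varphi_S(a^0)}$. If $r=0$, the iterates are constant, so assume $r>0$. We check the hypothesis of Lemma 1 with $K=10\kappa$.

At a normal pair $(a,\nu)$ as in that hypothesis, $\|h\|\le\sqrt2\,r$. The pair $(b(a),\nu_b)$ has residual at most $3\sqrt2\,r$, and $\|b(a)-a^0\|\le152\kappa r\le R/2$. Apply Lemma 2 to $(b(a),\nu_b)$ and $(a,\nu)$ with $s=11r$. By (3), the vector $e$ there equals $g$, so $\|h\|\le10\kappa\|g\|$. ∎

### Proof of Corollary 1

Let $r_*=c\min\{R/\kappa,\,1/(\rho\kappa^2)\}$ for a small absolute constant $c$. Suppose that $\|q\|\le R/2$ and that a normal pair satisfies $\|F(a)+\nu-q\|\le r\le r_*$. We claim that $O(\kappa^2)$ steps produce a normal pair satisfying the same inequality with $r/2$.

Put $\hat F(x)=F(a)-q+\nabla F(a)(x-a)$ and $\hat R=2200\kappa r$. Within distance $\hat R$ of $a$, the error $F-q-\hat F$ has Lipschitz constant at most $\rho\hat R\le1/(2\kappa)$ and norm at most $\rho\hat R^2\le r/4$. A pair in this region with $\hat F$-residual at most $\hat R$ has $F$-residual at most $R$. Hence (2) shows that $\hat F$ is $(2\kappa,\hat R)$-regular at $a$.

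Let $\hat\varphi$ be the function (1) for $\hat F$ with $S=I$. By (4), $\hat\varphi(a)\le r^2$. By Theorem 1, $O(\kappa^2)$ steps give a point $x$ within $280\kappa r$ of $a$ with $\hat\varphi(x)\le r^2/400$. By Observation 1, the pair $(b(x),\nu_b)$ has $\hat F$-residual at most $r/4$. Adding the linearization error proves the claim.

If $r_0>r_*$, move $q$ from the initial value of $F(a)+\nu$ to $0$ in steps of length at most $r_*/2$, applying the claim after each step. Then apply it $O(1+\log(r_0/\varepsilon))$ more times with $q=0$. ∎

### Proof of Lemma 3

Set $z=D\omega$, and let the first block have input $0$. We must bound $\|\omega\|$ in terms of $\|q\|$.

*Invertibility.* Let $q=0$. By induction on the height, the input of a block determines its states, and its output is a nonnegative multiple of its input. Indeed, if the sub-blocks have multipliers $\tau_1,\tau_2\ge0$, then

$$\omega_o\big(1+(\gamma-1)D_o\tau_1\tau_2D_{o'}\big)=\gamma\cdot(\text{input}).$$

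Zero input therefore forces $\omega=0$, so $I+WD$ is invertible.

*Reduction to zeros and ones.* Fix $q$ and vary one entry $D_j$ over $[0,1]$. By the Sherman-Morrison formula, $(I+WD)^{-1}q$ moves monotonically along a segment. Its norm is thus largest at an endpoint, and we may assume that all $D_j\in\{0,1\}$.

For a block, let $\tau=1$ if all of its $D_j$ equal $1$, and $\tau=0$ otherwise. An empty block has $\tau=1$. We show by induction that a block of height $\ell$ with input $u$ has output $\tau u+\beta(q)$ and state vector $u\alpha+Cq$. Here $\beta$ and $C$ are linear in the block's own perturbations. With $A_\ell=\sqrt{\ell\,2^{\ell+1}}$, they satisfy:

- (a) $\|\beta\|\le\ell$, and if $\tau=1$, then $\|\beta\|^2=\ell$ and $\alpha$ is the all-ones vector;
- (b) $\|\alpha\|\le A_\ell$;
- (c) $\|C\|\le\sum_{j\le\ell}4jA_j$.

The case $\ell=0$ is trivial. For $\ell\ge1$, index the data of the sub-blocks by $1$ and $2$, and put $\eta=D_{o'}(\tau_2\beta_1+\beta_2+q_{o'})$. Then

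$$z_{o'}=\tau\omega_o+\eta,\qquad\omega_o=\frac{\gamma u+q_o-(\gamma-1)\eta}{1+(\gamma-1)\tau}.$$

*Proof of (a).* The three terms of $\eta$ involve disjoint coordinates of $q$. If $\tau_2=1$, then $\|\beta_2\|^2=\ell-1$. Whatever the value of $\tau_2$, we get

$$\|\eta\|^2\le(\ell-1)^2+(\ell-1)+1\le\ell^2.$$

If $\tau=0$, then $\beta=\eta$. If $\tau=1$, then $\beta=(q_o+\eta)/\gamma$, so $\|\beta\|^2=(2+2(\ell-1))/2=\ell$. In this case $q=0$ gives $\omega_o=u$, and all the states equal $u$.

*Proof of (b).* List the states in the order opening node, first sub-block, second sub-block, closing node. The state vector is

$$\omega_o\,\pi+(0,C_1q,C_2q,0)+\beta_1(q)\,(0,0,\alpha_2,\tau_2)+(0,0,0,\beta_2(q)+q_{o'}),\tag{5}$$

where $\pi=(1,\,D_o\alpha_1,\,D_o\tau_1\alpha_2,\,D_o\tau_1\tau_2)$. If $\tau_1=1$, then $\|\alpha_1\|^2=2^\ell-2$. Whatever the value of $\tau_1$, we get

$$\|\pi\|^2\le2^\ell+A_{\ell-1}^2=A_\ell^2/2.$$

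The coefficient of $u$ in $\omega_o$ is at most $\sqrt2$, which proves (b).

*Proof of (c).* Take $u=0$ and $\|q\|\le1$, so that $|\omega_o|\le2\ell$. The four terms of (5) have norms at most $2\ell A_\ell$, $\max\{\|C_1\|,\|C_2\|\}$, $\ell A_\ell$ and $\ell$. This proves (c).

*Blocks in series.* Summing a geometric series in (c) gives $\|C\|\le14kA_k$ at height $k$. The inputs of the $H$ blocks satisfy $u_1=0$ and $u_{i+1}=(\tau_iu_i+\beta_i(q))/2$. By (a), the vector of inputs has norm at most $k\|q\|$. Therefore $\|\omega\|\le15kA_k\|q\|=\Lambda\|q\|$. ∎

### Proof of Lemma 4

Write $f=f_N$ and $G=G_N$. From the formulas for $\nabla\chi$,

$$\nabla_yf=VW\big(V^\top x-\theta\mathbf 1-|W^\top V^\top y|\big)_+,\qquad\|\nabla_yf\|\le2\|x\|,\qquad\|\nabla_xf\|\le2\|y\|.$$

*Step 1: inverting the chain.* For all $\mu\ge0$,

$$\|x-x'\|\le\Lambda\Big(\big\|(1+\mu)(x-x')+\nabla_yf(x,y)-\nabla_yf(x',y')\big\|+4\|y-y'\|\Big).\tag{6}$$

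To see this, note that a difference of positive parts equals the difference of their arguments multiplied by a diagonal matrix $D$ with entries in $[0,1]$. The vector inside the first norm is therefore $((1+\mu)I+VWDV^\top)(x-x')$, up to an error of norm at most $4\|y-y'\|$. Lemma 3, applied to $D/(1+\mu)$, bounds the inverse of this matrix by $\Lambda$.

Taking $x'=0$ and $y'=y$ in (6) gives

$$\|x\|\le\Lambda\,\|(1+\mu)x+\nabla_yf(x,y)\|.\tag{7}$$

*Step 2: the equilibrium equations.* Consider a VE for a tilt $q=(q^1,q^2)\in B(R)$. One exists by compactness. Player 2's best response is $a_2=a_1+10q^2$, which is feasible. Player 1's payoff is strictly decreasing in $t$. On $Z$ we have $\delta G\le1$ and $\delta\|\nabla G\|\le1$. Hence $t=\delta G(\xi)$, and player 1's optimality condition is

$$M\xi+\nabla G(\xi)-(0,\gamma v_1,0)+N_Z(\xi)\ni\hat q:=10q^1_\xi-10Mq^2_\xi+10\delta q^1_t\,\nabla G(\xi).$$

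Here $\|\hat q\|\le110R=R_0$. Writing $\hat q=(\hat q_1,\hat q_2,\hat q_3)$, this condition reads

$$p+\nabla_xf+\mu_1x=\hat q_1,\qquad x+\nabla_yf+\mu_2y=\gamma v_1+\hat q_2,\qquad y+\mu_3p=\hat q_3.\tag{8}$$

The multipliers $\mu_1,\mu_2,\mu_3$ are nonnegative. Each vanishes unless the corresponding vector $x$, $y$ or $p$ is on the boundary of its ball.

*Step 3: all multipliers vanish.* We have three implications.

- If $\mu_3>0$, then $\|p\|=R_2>R_0+2R_1$, so the first equation forces $\mu_1>0$.
- If $\mu_1>0$, then $\|x\|=R_1>2\Lambda R_0$, so (7) and the second equation force $\mu_2>0$.
- If $\mu_2>0$, then $\|y\|=R_1>R_0$, so the third equation forces $\mu_3>0$.

It remains to exclude the case in which all three are positive. We use the fact that the unit vectors along nonzero vectors $w$ and $w'$ differ by at most $2\|w-w'\|/\|w\|$. The third and first equations of (8) then give

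$$\Big\|\frac y{R_1}+\frac p{R_2}\Big\|\le\frac{2R_0}{R_1},\qquad\Big\|\frac p{R_2}+\frac x{R_1}\Big\|\le\frac{6R_1}{R_2}.$$

Hence $\|x-y\|\le8R_0$. The second equation gives $\mu_2R_1\le3R_1+2R_0$, so $\mu_2\le4$. Consequently,

$$\|(1+\mu_2)x+\nabla_yf\|\le34R_0.$$

Now (7) yields $R_1\le34\Lambda R_0$, a contradiction.

*Step 4: stability.* Take two tilts in $B(R)$ and any VE of each, and let $\Delta$ denote differences. By (8), $\Delta y=\Delta\hat q_3$. By (6), $\|\Delta x\|\le5\Lambda\|\Delta\hat q\|$. The first equation of (8) then gives $\|\Delta p\|\le49\Lambda\|\Delta\hat q\|$. Thus $\|\Delta\xi\|\le60\Lambda\|\Delta\hat q\|$.

From the definition of $\hat q$,

$$\|\Delta\hat q\|\le110\|\Delta q\|+160\,\delta R\,\|\Delta\xi\|.$$

Since $9600\,\delta R\Lambda\le1/2$, we obtain $\|\Delta\xi\|\le13200\Lambda\|\Delta q\|$. Also $|\Delta t|\le\|\Delta\xi\|$ and $\Delta a_2=\Delta a_1+10\Delta q^2$. So $\|\Delta a\|\le10^5\Lambda\|\Delta q\|$, which proves both uniqueness and the Lipschitz bound.

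*Step 5: exploitability.* At the origin, the constraint $t\ge\delta G(\xi)\ge0$ supplies a normal vector that cancels the $t$-component of $F(0)$. The remaining residual is $\gamma/10$, so $\varphi(0)\le1$ by (4).

The untilted VE $a^*$ has $y^*=0$ and $x^*+\nabla_yf(x^*,0)=\gamma v_1$. On the other hand,

$$V\bar\omega+\nabla_yf(V\bar\omega,0)=\gamma v_1-\theta VW\mathbf 1.$$

By (6), $\|x^*-V\bar\omega\|\le2\Lambda\theta\sqrt N=2^{-H-1}$. So $\langle v_j,x^*\rangle\ge\frac32\,2^{-H}$ throughout the last block. That block has at least $2^k$ nodes, and $\theta\le2^{-H}/4$. Any profile $a$ as in the statement therefore satisfies $\|a-a^*\|^2\ge2^k4^{-H}$.

If $\varphi(a)>1$, there is nothing to prove. Otherwise, by Observation 1, $b(a)$ is the VE for a tilt of norm at most $3\sqrt{2\varphi(a)}\le R$, and $\|a-b(a)\|\le\sqrt{2\varphi(a)}$. Stability gives

$$\|a-a^*\|\le6\cdot10^5\Lambda\sqrt{\varphi(a)}.$$

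Substituting $\Lambda^2=450k^32^k$ completes the proof. ∎

### Proof of Lemma 5

Let $(\xi,t)$ be the projection of $(\xi^\circ,t^\circ)$ onto $Y_i$. The point $(0,\frac12)$ satisfies every constraint strictly, so there are multipliers $\lambda,\mu\ge0$ with

$$(1+8\lambda+\mu)\,x=x^\circ-\lambda\nabla_xf_i(x,y).$$

The vector $\nabla_xf_i$ lies in the span of $v_1,\dots,v_i$. The component of $x$ orthogonal to this span is therefore $sw$ for some $0\le s\le R_1$. Hence $\langle v_j,x\rangle<\theta$ for all $j>i$.

It follows that $f_i=f_N$ near $\xi$, so $Y_i$ and $Y_N$ coincide near $(\xi,t)$. The point $(\xi,t)$ is then locally closest to the query in $Y_N$. By convexity, it is the projection onto $Y_N$. ∎

### Proof of Theorem 2

Let $k$ be the largest integer with $10^5\Lambda\le\kappa$, and let $H=\lfloor\frac14\log_2(1/\varepsilon)\rfloor$. Increasing $k$ by one multiplies $\Lambda$ by at most $4$. For $\kappa_0$ large enough, and because $\varepsilon\le1/\kappa$, we therefore have

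$$k\le2\log_2\kappa,\qquad N_k=\Omega\Big(\frac{\kappa^2}{\log^3\kappa}\Big),\qquad H\ge2,\qquad10^{-15}4^{-H}k^{-3}>\varepsilon.$$

Take $m=N+\lceil3N^2R_1^2/\theta^2\rceil$, which is polynomial in $\kappa$, $R$ and $1/\varepsilon$. Part 1 follows from Lemma 4.

For part 2, fix the algorithm's coins and suppose that it makes $T\le(H-1)N_k-1$ queries. Player 2's action set is known, so only projections onto $Y_N$ are informative. Run the algorithm against a simulated oracle that answers the $i$th query using $Y_i$, and treat the output as query $T+1$. In this run, the $i$th query is a function of $v_1,\dots,v_i$. So is the vector $w_i$ that Lemma 5 associates with it.

Conditioned on $v_1,\dots,v_i$, each $v_j$ with $j>i$ is uniform on the unit sphere of an $(m-i)$-dimensional subspace. By Chebyshev's inequality,

$$\Pr\big[|\langle w_i,v_j\rangle|\ge\theta/R_1\big]\le\frac{R_1^2}{\theta^2(m-N)}\le\frac1{3N^2}.$$

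With probability at least $2/3$, none of these events occurs.

In that case, Lemma 5 shows by induction that the simulated run is the true run. If the output is feasible, then $\|x\|\le R_1$, so $\langle v_j,x\rangle\le\theta$ for all $j>T+1$. These indices include the whole last block, and Lemma 4 gives $\varphi>\varepsilon$ at the output.

Finally, $(H-1)N_k-1=\Omega\big(\kappa^2\log(1/\varepsilon)/\log^3\kappa\big)$. Averaging over the coins proves the theorem. ∎
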